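\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\Gamma}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Bases}{\mathfrak{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathrel{R}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Acyc}[1]{\textup{(Acyc$_{#1}$)}}

\title{AGM Belief Revision, Cycle by Cycle:\\ The Four Types of Renamable Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
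\maketitle

\begin{abstract}
Falakh, Rudolph, and Sauerwald represented AGM revision in every Tarskian base logic by total, possibly cyclic, preference relations, and characterized the logics in which cycles can always be avoided. We sharpen both results. Our first main theorem determines, for every base logic and every $n$, whether some AGM operator has a shortest revealed preference cycle of length exactly $n$. In general, any set of lengths $n\geq3$ can occur. Our second main theorem concerns \emph{renamable} logics, in which bases have independent copies. These include the finite bases of every propositional fragment over infinitely many atoms that is closed under renaming, and the knowledge bases of many description logics. For a renamable logic, the set of lengths is $\emptyset$, $\{3\}$, $\{4,5,\dots\}$, or $\{3,4,\dots\}$, and all four cases occur. Consequently, in a renamable logic, total preorders suffice exactly when a weak form of ternary disjunction is available. Otherwise, either one postulate about three revisions singles out the operators given by total preorders, or no finite set of universal postulates does. For each of the three cyclic types, we determine exactly which finite patterns of strict preference a representation must admit. We also find the type of every finite-domain constraint logic with equality and constants, and of several description logics.
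\end{abstract}

\section{Introduction}

An agent who receives information that contradicts her beliefs has to decide which of them to give up. The postulates of Alchourr\'on, G\"ardenfors, and Makinson (AGM) \cite{AGM} constrain this decision. For propositional logic over finitely many atoms, Katsuno and Mendelzon \cite{KM} showed that obeying them amounts to ranking the interpretations by a total preorder and keeping the best models of the new information.

In other logics this correspondence can fail. Delgrande and Peppas \cite{DP} found AGM operators for Horn logic whose preferences are necessarily cyclic, and excluded them by an infinite schema of postulates called (Acyc). Falakh, Rudolph, and Sauerwald \cite{FRS}, below \emph{FRS}, then treated all Tarskian logics. Their first main theorem represents every AGM operator by total relations that need not be transitive. Their second says that total preorders suffice for all AGM operators exactly when the logic contains no \emph{critical loop}, a cyclic configuration of bases of arbitrary length.

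These theorems separate the logics with preference cycles from those without. They leave three questions open, which we take up in this article.

\begin{itemize}
\item \textbf{Length of Cycles.} The \emph{cycle number} of an operator is the length of its shortest violation of (Acyc). The \emph{spectrum} of a logic is the set of finite cycle numbers of its AGM operators, and FRS characterize when it is empty. We determine the whole spectrum of every base logic: it consists of the lengths of the chordless critical loops, which we call \emph{holes} (Theorem~\ref{thm:holes}). Every subset of $\{3,4,\dots\}$ is a spectrum. However, for \emph{renamable} logics, where finitely many bases can always be copied to fresh symbols that do not interact with the old ones, the spectrum is one of
\[
\emptyset,\qquad \{3\},\qquad \{4,5,\dots\},\qquad \{3,4,\dots\}.
\]
This is our central result (Theorem~\ref{thm:four}). For renamable logics, it replaces the absence of critical loops of all lengths by a condition on three bases, and it shows that a critical loop, if one exists, can be found with length at most four.

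\item \textbf{Number of Postulates.} For every base logic and every $k\geq2$, we show that the operators given by total preorders can be singled out by universal postulates mentioning at most $k$ revisions if and only if no hole is longer than $k$ (Theorem~\ref{thm:width}). A renamable logic therefore needs no additional postulate, or the instance of (Acyc) with three revisions, or infinitely many universal postulates. The last alternative was known for Horn logic \cite{YT}.

\item \textbf{Shape of Preferences.} Once transitivity is lost, can the FRS representation be strengthened by forbidding some finite pattern of strict preferences? For renamable logics we give the full answer (Theorem~\ref{thm:twoway}). If the spectrum is $\{4,5,\dots\}$, then cyclic triangles can be forbidden, and no pattern without such a triangle can. For the other two nonempty spectra, no pattern can be forbidden.
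\end{itemize}

Section~\ref{sec:examples} applies the classification to constraint logics and description logics. FRS name the search for critical loops in description logics as future work. Section~\ref{sec:related} compares our results with the literature. We use the axiom of choice throughout.

\section{Preliminaries}

We recall the framework of \cite{FRS} and fix some additional terms.

\subsection{Base Logics and Regions}

A \emph{base logic} $\BB=(\mathcal L,\Omega,\models,\Bases,\Cup)$ has a set $\mathcal L$ of sentences, a set $\Omega$ of interpretations, a satisfaction relation $\models$, and a family $\Bases\subseteq\mathcal P(\mathcal L)$ of \emph{bases}. The set of models of a base $\G$ is $\Mod{\G}$. The operation $\Cup$ on $\Bases$ satisfies $\Mod{\G_1\Cup\G_2}=\Mod{\G_1}\cap\Mod{\G_2}$. Entailment $\models$, equivalence $\equiv$, and consistency are defined through model sets.

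A \emph{region} is the model set of a consistent base. Two sets \emph{meet} if their intersection is nonempty. The intersection of two regions that meet is again a region.

\subsection{Postulates}

An \emph{AGM operator} is a map $\circ:\Bases\times\Bases\to\Bases$ satisfying the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(G1)] $\K\circ\G\models\G$.
\item[(G2)] If $\K\Cup\G$ is consistent, then $\K\circ\G\equiv\K\Cup\G$.
\item[(G3)] If $\G$ is consistent, then so is $\K\circ\G$.
\item[(G4)] If $\K_1\equiv\K_2$ and $\G_1\equiv\G_2$, then $\K_1\circ\G_1\equiv\K_2\circ\G_2$.
\item[(G5)] $(\K\circ\G_1)\Cup\G_2\models\K\circ(\G_1\Cup\G_2)$.
\item[(G6)] If $(\K\circ\G_1)\Cup\G_2$ is consistent, then $\K\circ(\G_1\Cup\G_2)\models(\K\circ\G_1)\Cup\G_2$.
\end{itemize}
The schema (Acyc) of \cite{DP,DPW,FRS} is the conjunction of the following postulates over all $k$. Indices in a cycle of length $n$ are always read in $\Z_n$.
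\begin{quote}
\Acyc{k} If $1\leq n\leq k$ and $\G_i\Cup(\K\circ\G_{i+1})$ is consistent for all $i\in\Z_n$, then $\G_0\Cup(\K\circ\G_{n-1})$ is consistent.
\end{quote}

\begin{definition}[cycle number, spectrum]
The \emph{cycle number} of an AGM operator is the least $k$ for which it violates \Acyc{k}, or $\infty$ if there is none. The \emph{spectrum} $\Sp(\BB)$ is the set of finite cycle numbers of AGM operators for $\BB$.
\end{definition}

Since \Acyc{2} is trivially true, $\Sp(\BB)\subseteq\{3,4,\dots\}$. For lower bounds, we use a generous notion of universal postulate.

\begin{definition}[width]
A \emph{postulate of width $k$} is a set of forbidden partial maps from $\Bases\times\Bases$ to $\Bases$, each defined on at most $k$ pairs. An operator satisfies the postulate if it extends none of these maps.
\end{definition}

Any statement ``for all bases \dots'' in which each instance evaluates $\circ$ at most $k$ times has width $k$. The evaluations may be nested, and side conditions that do not involve $\circ$ are arbitrary. In particular, \Acyc{k} has width $k$. Finitely many postulates of finite width can be merged into one.

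\subsection{Assignments}

For a total relation $\preceq$ on $\Omega$, let $\prec$ be its strict part and let $\min(B,\preceq)=\{\omega\in B\mid\omega\preceq\omega'\text{ for all }\omega'\in B\}$. An \emph{assignment} gives a total relation $\preceq_\K$ for each base $\K$. It is \emph{compatible} with $\circ$ if $\Mod{\K\circ\G}=\min(\Mod\G,\preceq_\K)$ for all $\K,\G$. We call it \emph{admissible} if the following hold for every $\K$ and every region $B$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Faithfulness:} $\preceq_\K$ depends only on $\Mod\K$, ties all models of $\K$, and puts them strictly below all other interpretations.
\item \emph{Min-completeness and min-expressibility:} $\min(B,\preceq_\K)$ is a region.
\item \emph{Min-retractivity:} if $\omega\in\min(B,\preceq_\K)$, $\omega'\in B$, and $\omega'\preceq_\K\omega$, then $\omega'\in\min(B,\preceq_\K)$.
\end{itemize}
A \emph{preorder assignment} is one whose relations are transitive. An operator is \emph{preorder-representable} if it is compatible with an admissible preorder assignment.

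\section{AGM Revision and Revealed Preference}\label{sec:known}

This section collects known facts in the form in which we use them. The first is the representation theorem that we shall sharpen.

\begin{theorem}[FRS {\cite[Sections 5 and 6]{FRS}}]\label{thm:frs}
In every base logic, each AGM operator is compatible with an admissible assignment. Each admissible assignment is compatible with some operator, and every such operator is an AGM operator.
\end{theorem}

Given an AGM operator and a base $\K$, define $c=c_\K$ on regions by $c(\Mod\G)=\Mod{\K\circ\G}$. The postulates give:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(S1)] $c(B)$ is a subregion of $B$.
\item[(S2)] If $B$ meets $\Mod\K$, then $c(B)=B\cap\Mod\K$.
\item[(S3)] If a subregion $B'$ of $B$ meets $c(B)$, then $c(B')=c(B)\cap B'$.
\end{itemize}
Conversely, functions $c_\K$ that satisfy (S1)--(S3) and depend only on $\Mod\K$ define an AGM operator. For this purpose we fix, once and for all, one base for each region. The operator returns the fixed base for $c_\K(\Mod\G)$ if $\G$ is consistent, and $\G$ otherwise.

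The \emph{revealed preference} $R=R_\K$ is defined by $\omega\R\omega'$ if some region $B$ has $\omega\in c(B)$ and $\omega'\in B$. Such a step is \emph{reversible} if also $\omega'\R\omega$. A \emph{cycle of length $n$} is a sequence with $\omega_i\R\omega_{i+1}$ for all $i\in\Z_n$; repetitions are allowed. It is \emph{proper} if some step is irreversible. By (S2),
\begin{equation}\label{eq:K}
\omega\R\omega'\text{ and }\omega'\in\Mod\K\quad\text{imply}\quad\omega\in\Mod\K\text{ and }\omega'\R\omega.
\end{equation}

\begin{lemma}[retraction]\label{lem:retract}
If $\omega\in c(B)$, $\omega'\in B$, and $\omega'\R\omega$, then $\omega'\in c(B)$.
\end{lemma}
\begin{proof}
Let $B'$ witness $\omega'\R\omega$. Then $B\cap B'$ meets $c(B)$ in $\omega$ and $c(B')$ in $\omega'$. By (S3), $\omega'\in c(B')\cap B=c(B\cap B')=c(B)\cap B'$.
\end{proof}

\begin{lemma}[cycles]\label{lem:cycles}
An AGM operator satisfies \Acyc{k} if and only if no $R_\K$ has a proper cycle of length at most $k$.
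\end{lemma}
\begin{proof}
Let the regions $B_0,\dots,B_{n-1}$ give a violation of \Acyc{k}, and pick $\omega_i\in c(B_i)\cap B_{i-1}$. These form a cycle. We have $\omega_0\in B_{n-1}\setminus c(B_{n-1})$, so the last step is irreversible by Lemma~\ref{lem:retract}.

Conversely, take a proper cycle of length $n\leq k$, rotated so that $\omega_0\R\omega_{n-1}$ fails. Let $B_i$ witness $\omega_i\R\omega_{i+1}$. Then $\omega_{i+1}\in B_i\cap c(B_{i+1})$, so the premise of \Acyc{k} holds. If there were $z\in B_0\cap c(B_{n-1})$, then $\omega_0\R z$. Lemma~\ref{lem:retract} would give $\omega_0\in c(B_{n-1})$, and hence $\omega_0\R\omega_{n-1}$.
\end{proof}

The next lemma is the (Acyc) theorem of \cite{DPW,FRS}. Its proof is the classical argument of Richter \cite{Richter} and Hansson \cite{Hansson}.

\begin{lemma}[preorders]\label{lem:preorder}
An AGM operator is preorder-representable if and only if its cycle number is $\infty$.
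\end{lemma}
\begin{proof}
Let a compatible preorder assignment be given. Then $R\subseteq{\preceq_\K}$. If $B$ witnesses an irreversible step $\omega\R\omega'$, then $\omega'\notin c(B)$, so $\omega\prec_\K\omega'$. Transitivity thus excludes proper cycles.

Conversely, suppose there are no proper cycles. Let $\leq$ be the reflexive transitive closure of $R\cup(\Mod\K\times\Omega)$. By \eqref{eq:K}, a path starting outside $\Mod\K$ stays outside it, and so uses only steps of $R$. Hence models of $\K$ are strictly below non-models. If $\omega\in c(B)$ and $\omega'\in B\setminus c(B)$, then $\omega'\notin\Mod\K$ by (S2), and $\omega\R\omega'$ is irreversible by Lemma~\ref{lem:retract}. So $\omega'\not\leq\omega$. Every preorder extends to a total preorder that keeps its strict pairs strict \cite[Lemma 3]{Hansson}. Choose one such extension $\preceq_\K$ of $\leq$ for each set $\Mod\K$. It satisfies $\min(B,\preceq_\K)=c(B)$, and the resulting assignment is admissible.
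\end{proof}

\section{The Spectrum of an Arbitrary Base Logic}

\subsection{Covers and Holes}

A union of regions need not be a region. We use the following substitute for inclusion in a union.

\begin{definition}[covered]
A region $B$ is \emph{covered} by a family $\E$ of regions if every subregion of $B$ meets a member of $\E$.
\end{definition}

Every region contained in $\bigcup\E$ is covered by $\E$.

\begin{lemma}[covers]\label{lem:cover}
Let $B$ be covered by $\E$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] Every subregion of $B$ is covered by $\E$.
\item[(b)] If every member of $\E$ is covered by $\F$, then $B$ is covered by $\F$.
\item[(c)] If $B$ is also covered by $\F$, then it is covered by the nonempty sets $E\cap F$ with $E\in\E$, $F\in\F$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is immediate. A subregion $D$ of $B$ meets some $E\in\E$. The set $D\cap E$ is a subregion of both $E$ and $B$, so in (b) and in (c) it meets some $F\in\F$.
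\end{proof}

Whenever an indexed family of regions $X_i$ is under discussion, we write $I(B)=\{i\mid B\text{ meets }X_i\}$.

\begin{definition}[hole]
A \emph{hole of length $n\geq3$} consists of regions $X_i,E_i$ for $i\in\Z_n$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] $X_i\cup X_{i+1}\subseteq E_i$ for all $i$, and
\item[(2)] for every region $B$ covered by $\{E_0,\dots,E_{n-1}\}$, there is $j$ with $I(B)\subseteq\{j,j+1\}$.
\end{itemize}
\end{definition}

In a hole, $I(E_i)=\{i,i+1\}$. Since $X_i\subseteq E_{i-1}\cap E_i$, the $X_i$ are pairwise disjoint. For $n=3$, condition (2) just says that no covered region meets all three $X_i$.

A \emph{critical loop} of FRS is, in these terms, a system of regions $X_i,E_i$ of length $n\geq 3$ with (1), in which the $X_i$ are pairwise disjoint and no covered region meets three of them. FRS also ask for a base inconsistent with all $E_i$; a base with model set $X_0\cap X_1=\emptyset$ will do. Thus every hole is a critical loop. Conversely, a shortest critical loop is a hole. Indeed, suppose a covered $B$ meets non-consecutive $X_i$ and $X_j$. By Lemma~\ref{lem:cover}(b), the regions $B\cap X_i,X_{i+1},\dots,X_{j-1},B\cap X_j$ with $E_i,\dots,E_{j-1},B$ then form a shorter critical loop.

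The second main theorem of FRS therefore says that $\Sp(\BB)$ is empty exactly when there is no hole. We prove the corresponding statement for each length separately.

\begin{theorem}\label{thm:holes}
For every base logic $\BB$, the spectrum $\Sp(\BB)$ is the set of lengths of holes of $\BB$.
\end{theorem}

The two inclusions are Propositions~\ref{prop:tohole} and~\ref{prop:fromhole}.

\subsection{From Operators to Holes}

\begin{proposition}\label{prop:tohole}
If some AGM operator has cycle number $n<\infty$, then there is a hole of length $n$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cycles}, some $R=R_\K$ has a proper cycle $\omega_0,\dots,\omega_{n-1}$, and all steps of all shorter cycles are reversible. Let $E_i$ witness $\omega_i\R\omega_{i+1}$, and put $X_i=c(E_i)\cap E_{i-1}$. Then $\omega_i\in X_i$ and (1) holds. We prove (2) in three steps.

\emph{Step I: Any points $x_i\in X_i$ form a proper cycle.} The region $E_i$ witnesses $x_i\R x_{i+1}$. Suppose $x_{j+1}\R x_j$. Then $x_{j+1}\in c(E_j)$ by Lemma~\ref{lem:retract}. Since $E_{j+1}$ witnesses $\omega_{j+1}\R x_{j+1}$, the same lemma gives $\omega_{j+1}\in c(E_j)$, so $\omega_{j+1}\R\omega_j$. This cannot hold for all $j$.

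\emph{Step II: In such a cycle, $x_i\R x_j$ implies $j\in\{i-1,i,i+1\}$.} Otherwise $j=i+d$ with $2\leq d\leq n-2$. The cycle $x_j,x_{j+1},\dots,x_i$ has length $n-d+1<n$, so all its steps are reversible. In particular, $x_j\R x_i$. Then $x_i,x_{i+1},\dots,x_j$ is a cycle of length $d+1<n$, whose steps are reversible too. This contradicts Step I.

\emph{Step III: Covered regions.} Let $B$ be covered by the $E_i$, and suppose that $I=I(B)$ lies in no set $\{j,j+1\}$. Choose $x_i\in X_i$, with $x_i\in B$ whenever $i\in I$. The subregion $c(B)$ meets some $E_k$ in a point $z$. Then $x_k\R z$, and $z\R x_i$ for all $i\in I$.

Pick $i\in I\setminus\{k+1,k+2\}$, so that $k=i+d$ with $0\leq d\leq n-3$. The cycle $z,x_i,\dots,x_k$ has length $d+2<n$. Hence $x_i\R z$, and so $x_i\in c(B)$. Thus $x_i\R x_j$ for all $j\in I$. By Step II and the assumption on $I$, we get $I=\{i-1,i,i+1\}$. From $x_{i-1}\R x_i$ we obtain $x_{i-1}\in c(B)$, and therefore $x_{i-1}\R x_{i+1}$. If $n\geq4$, this contradicts Step II. If $n=3$, the step $x_{i+1}\R x_{i-1}$ also puts $x_{i+1}$ into $c(B)$. Then all steps are reversible, contradicting Step I.
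\end{proof}

\subsection{From Holes to Operators}

We construct operators for arbitrary patterns, since Section~\ref{sec:twoway} needs this. An \emph{oriented graph} $G=(V,\to)$ is a finite set with an asymmetric relation.

\begin{definition}[frame]
A \emph{frame} for $G$ consists of pairwise disjoint regions $X_v$ for $v\in V$ and regions $E_{uv}$ for $u\to v$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] $X_u\cup X_v\subseteq E_{uv}$ and $I(E_{uv})=\{u,v\}$, and
\item[(2)] $I(B)$ is linearly ordered by $\to$ for every region $B$ covered by the $E_{uv}$.
\end{itemize}
\end{definition}

A hole of length $n$ is the same as a frame for the directed cycle on $\Z_n$. The following construction uses an idea of FRS: regions outside the configuration are well-ordered and given priority.

\begin{lemma}[realization]\label{lem:realize}
Let a frame for $G$ be given, and let $\Mod\K$ be disjoint from all $E_{uv}$. There is an AGM operator with $c_\K(E_{uv})=X_u$ for all $u\to v$. Every admissible assignment compatible with it has $x\prec_\K y$ whenever $u\to v$, $x\in X_u$, and $y\in X_v$.
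\end{lemma}
\begin{proof}
List the regions that are disjoint from all $E_{uv}$ in a well-ordered sequence $(D_\alpha)$, starting with $\Mod\K$ if $\K$ is consistent. A region is not covered by the $E_{uv}$ exactly when it meets some $D_\alpha$. Define
\[
c(B)=\begin{cases}
B\cap D_\alpha&\text{if $B$ is not covered and $\alpha$ is least such that $B$ meets $D_\alpha$,}\\
B\cap X_v&\text{if $B$ is covered and $v$ is the first element of $I(B)$ under $\to$,}\\
B&\text{if $B$ is covered and $I(B)=\emptyset$.}
\end{cases}
\]
Clearly (S1) and (S2) hold. For (S3), let $B'\subseteq B$ meet $c(B)$. In the first case, $\alpha$ is also least for $B'$. In the second, $B'$ is covered and $v\in I(B')\subseteq I(B)$, so $v$ is first in $I(B')$. In the third, $B'$ is covered and $I(B')=\emptyset$. In each case $c(B')=c(B)\cap B'$.

Use $c$ for all bases equivalent to $\K$. For any other base $\K'$, use the trivial choice: $B\cap\Mod{\K'}$ if this is nonempty, and $B$ otherwise. This gives an AGM operator, and $c(E_{uv})=X_u$ by the second case. Finally, $x$ is minimal in $E_{uv}$ and $y$ is not, so $x\prec_\K y$ by min-retractivity.
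\end{proof}

\begin{proposition}\label{prop:fromhole}
If there is a hole of length $n$, then there is an AGM operator of cycle number $n$ that agrees, on any given $n-1$ pairs of arguments, with some preorder-representable AGM operator.
\end{proposition}
\begin{proof}
Take any $\K$ whose model set is disjoint from all $E_i$; as noted above, one exists. Let $\circ$, $c$, and $(D_\alpha)$ be as in the proof of Lemma~\ref{lem:realize}. Each $E_i$ meets $c(E_{i+1})=X_{i+1}$, but $E_0$ misses $c(E_{n-1})=X_{n-1}$. So \Acyc{n} fails.

For $e\in\Z_n$, append $X_{e+1},X_{e+2},\dots,X_{e+n}=X_e$ to the sequence $(D_\alpha)$. Rank each interpretation by the first member of this list that contains it, and rank the remaining interpretations last. This is a total preorder. The minimal elements of a region $B$ form its intersection with the first member that it meets, or all of $B$ if it meets none. Assign this preorder to the bases equivalent to $\K$. To every other base assign the preorder with its models on one level and its non-models on the next. The assignment is admissible. Using the fixed bases of Section~\ref{sec:known}, it defines a preorder-representable AGM operator $\circ_e$.

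In the list, $X_j$ precedes $X_{j+1}$ unless $j=e$. Hence $\circ$ and $\circ_e$ can differ at $(\K',\G)$ only if $I(\Mod\G)=\{e,e+1\}$. Each pair of arguments thus rules out at most one $e$, and on any $n-1$ pairs, $\circ$ agrees with some $\circ_e$. Every $\circ_e$ satisfies \Acyc{n-1}, which has width $n-1$. So $\circ$ satisfies it too.
\end{proof}

\subsection{Consequences for Postulates and Assignments}

The longest hole governs the postulates needed to obtain total preorders. For $k=2$, the equivalence of (a) and (b) below is the second main theorem of FRS.

\begin{theorem}\label{thm:width}
For every base logic and every $k\geq2$, the following are equivalent.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] No hole has length greater than $k$.
\item[(b)] An AGM operator is preorder-representable if and only if it satisfies \Acyc{k}.
\item[(c)] Some postulate of width $k$ is satisfied, among the AGM operators, by exactly the preorder-representable ones.
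\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:holes} and Lemma~\ref{lem:preorder} show that (a) implies (b), and (b) clearly implies (c). Assume (c), and suppose there is a hole of length $n>k$. The operator of Proposition~\ref{prop:fromhole} is not preorder-representable, so it extends a forbidden partial map. This map has at most $n-1$ entries, so a preorder-representable AGM operator extends it too. This contradicts (c).
\end{proof}

The shortest hole governs the strict cycles, that is, the cycles of $\prec_\K$, that an assignment must admit.

\begin{theorem}\label{thm:girth}
Let $\BB$ be a base logic and $k\geq3$. Every AGM operator for $\BB$ is compatible with an admissible assignment without strict cycles of length at most $k$ if and only if $\BB$ has no hole of length at most $k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:realize}, a hole of length $n$ yields an operator that forces a strict cycle of length $n$.

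For the converse we use the encoding of FRS. Given an AGM operator, put $\omega\prec_\K\omega'$ if $\omega\in\Mod\K$ and $\omega'\notin\Mod\K$, or if $\omega\R\omega'$ is an irreversible step. By \eqref{eq:K}, $\omega\prec_\K\omega'$ implies $\omega'\notin\Mod\K$. Hence every cycle of $\prec_\K$ avoids $\Mod\K$ and is a proper cycle of $R$. By Theorem~\ref{thm:holes} and Lemma~\ref{lem:cycles}, its length exceeds $k$. In particular, $\prec_\K$ is asymmetric. It is therefore the strict part of the total relation defined by $\omega\preceq_\K\omega'$ if $\omega'\not\prec_\K\omega$. This assignment is faithful.

Let $\omega\in c(B)$ and $\omega'\in B$. Then $\omega\R\omega'$, which with \eqref{eq:K} gives $\omega\preceq_\K\omega'$. If also $\omega'\notin c(B)$, then $\omega\prec_\K\omega'$ by Lemma~\ref{lem:retract}. This proves $\min(B,\preceq_\K)=c(B)$ and min-retractivity.
\end{proof}

\section{Interim Conclusion}

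The spectrum controls both the postulates and the assignments. Without an assumption on the logic, however, it is arbitrary.

\begin{example}\label{ex:any}
Let $S\subseteq\{3,4,\dots\}$. Take a graph consisting of an isolated vertex and disjoint cycles, one of each length in $S$. Let $\Omega$ be its vertex set, and let the model sets of bases be $\emptyset$, the singletons, and the edges. This family is closed under intersection. In a hole, each $E_i$ contains two disjoint regions, so the $E_i$ are edges and the $X_i$ are singletons. The holes are thus exactly the cycles of the graph, and the spectrum is $S$.
\end{example}

Logics used in practice have a symmetry that this example lacks: whatever can be said with some symbols can be said again with others. We show next that this leaves only four spectra.

\section{The Four Types of Renamable Logics}

An \emph{automorphism} of a base logic is a bijection $\pi$ of its set of regions such that $A\subseteq B$ if and only if $\pi A\subseteq\pi B$. Two regions meet exactly when they have a common subregion. Hence automorphisms preserve meeting, covering, and holes.

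\begin{definition}[renamable]
A base logic is \emph{renamable} if for every finite set $\mathcal A$ of regions there is an automorphism $\pi$ such that $\pi A$ meets $A'$ for all $A,A'\in\mathcal A$.
\end{definition}

\begin{example}\label{ex:renamable}
Let the bases be the finite sets of sentences. Suppose that each sentence uses finitely many symbols, that there are infinitely many symbols of each kind, and that the set of sentences is closed under permutations of symbols of the same kind. Such a permutation induces an automorphism, and it can move the symbols of finitely many bases to unused ones. So the logic is renamable as soon as consistent bases over disjoint symbols are jointly consistent.

This holds for fragments of propositional logic, and for constraints on variables over any fixed domain. It also holds for every fragment of first-order logic in which each consistent base has an infinite model: by the L\"owenheim--Skolem theorem, both bases have models with domain $\mathbb N$, and these can be superimposed. For first-order fragments, we let $\Omega$ consist of the structures whose domain is a subset of $\mathbb N$.
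\end{example}

The classification is in terms of a weak form of disjunction.

\begin{definition}[joinable, $r$-joining]
Regions $A_1,\dots,A_r$ are \emph{joinable within} $\E$ if some region covered by $\E$ meets each of them. They are \emph{joinable} if they are joinable within $\{A_1,\dots,A_r\}$. A base logic is \emph{$r$-joining} if any $r$ regions, not necessarily distinct, are joinable.
\end{definition}

A 3-joining logic is 2-joining. Logics with disjunction are 3-joining, and so are logics in which every nonempty set of at most three interpretations is a region.

\begin{theorem}\label{thm:four}
Let $\BB$ be a renamable base logic. Its spectrum is given by the following table, and each of the four types occurs.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
type&condition&$\Sp(\BB)$\\
\midrule
I&3-joining&$\emptyset$\\
II&2-joining, not 3-joining&$\{3\}$\\
III&not 2-joining, no hole of length 3&$\{4,5,\dots\}$\\
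IV&not 2-joining, some hole of length 3&$\{3,4,\dots\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

We treat the 2-joining logics first, and then the others. Examples of all four types are given in Section~\ref{sec:examples}.

\subsection{First Case: All Pairs Are Joinable}

This case does not use renamability.

\begin{proposition}\label{prop:joining}
A 2-joining base logic has no hole of length at least 4. It has a hole of length 3 if and only if it is not 3-joining.
\end{proposition}
\begin{proof}
In a hole, a region covered by some of the $X_i$ is covered by the $E_i$. So in a hole of length at least 4, the regions $X_0,X_2$ are not joinable. Likewise, in a hole of length 3, the regions $X_0,X_1,X_2$ are not joinable.

Now let $A_0,A_1,A_2$ not be joinable. Choose successively a region $E_0$ that joins $A_0$ and $A_1$, a region $E_1$ that joins $A_1\cap E_0$ and $A_2$, and a region $E_2$ that joins $A_2\cap E_1$ and $A_0\cap E_0$. The sets $X_i=A_i\cap E_{i-1}\cap E_i$ are nonempty, and $X_i\cup X_{i+1}\subseteq E_i$. By Lemma~\ref{lem:cover}(b), a region covered by the $E_i$ is covered by the $A_i$, so it cannot meet all three $X_i$. This is a hole.
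\end{proof}

\subsection{Second Case: Some Pair Is Not Joinable}

From one pair that is not joinable, we must build holes of all lengths $n\geq4$. Copies of the pair are easily arranged in a cycle. The difficulty is that the logic may have further bases, about which we know nothing, that provide chords. We therefore build a large complete graph and show by counting that some part of it has no such shortcuts.

\begin{lemma}[independent copies]\label{lem:copies}
Let $\BB$ be renamable, $\mathcal A$ a finite set of regions, and $S$ a finite nonempty set. There are automorphisms $\pi_s$ for $s\in S$ such that $\bigcap_{s\in S}\pi_sA_s\neq\emptyset$ for every choice of $A_s\in\mathcal A$.
\end{lemma}
\begin{proof}
Start with the identity and choose the automorphisms one at a time. At each step, apply renamability to $\mathcal A$ together with the finitely many intersections formed so far.
\end{proof}

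\begin{lemma}[no shortcuts]\label{lem:clique}
Let $\BB$ be renamable and not 2-joining, and let $n\geq3$. There are a set $T$ of size $n$, regions $Y_i$ for $i\in T$, and regions $E_e$ for the two-element sets $e\subseteq T$, such that for every $e=\{i,j\}$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $Y_i\cup Y_j\subseteq E_e$, and
\item[(b)] $Y_i,Y_j$ are not joinable within $\E(T,e)=\{E_f\mid f\subseteq T,\ |f|=2,\ f\neq e\}$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step I: A large complete graph.} Let $A^0,A^1$ not be joinable. They are disjoint, since a nonempty intersection would join them. Let $V$ be a set of size $m=n^4$. Apply Lemma~\ref{lem:copies} to $\{A^0,A^1\}$, with one automorphism $\pi_s$ for each subset $s\subseteq V$, and write $A_s^b=\pi_sA^b$. For each $s$, the regions $A_s^0,A_s^1$ are disjoint and not joinable. Put $s(i)=1$ if $i\in s$, and $s(i)=0$ otherwise. Define
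\[
X_i=\bigcap_{s\subseteq V}A_s^{s(i)},\qquad
E_{\{i,j\}}=\bigcap_{s\subseteq V,\ s(i)=s(j)}A_s^{s(i)}\quad(i\neq j).
\]
These are regions, and $X_i\cup X_j\subseteq E_{\{i,j\}}$. By construction,
\begin{equation}\label{eq:cut}
f\subseteq s\text{ implies }E_f\subseteq A_s^1,\qquad
f\cap s=\emptyset\text{ implies }E_f\subseteq A_s^0.
\end{equation}
Taking $s=f$ shows that $E_f\cap E_{f'}=\emptyset$ whenever $f\cap f'=\emptyset$.

\emph{Step II: Shrinking the vertices.} Start with $Y_i=X_i$. Go once through all pairs $(T,e)$ with $e\subseteq T\subseteq V$, $|e|=2$, and $|T|=n$. Let $e=\{i,j\}$. If the current $Y_i,Y_j$ are joinable within $\E(T,e)$, choose a witnessing region $B_{T,e}$, replace $Y_i$ and $Y_j$ by their intersections with $B_{T,e}$, and \emph{mark} $(T,e)$. Otherwise do nothing.

The $Y_i$ remain regions and only shrink. At the end, every marked pair therefore has $Y_i\cup Y_j\subseteq B_{T,e}$, and every unmarked pair satisfies (b). Property (a) holds throughout. It remains to find $T$ for which no $(T,e)$ is marked.

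\emph{Step III: If $(T,e)$ and $(T',e)$ are marked, then $T\setminus e$ meets $T'\setminus e$.} Suppose instead that $T\cap T'=e=\{i,j\}$. The set $B=B_{T,e}\cap B_{T',e}$ contains $Y_i\cup Y_j$, so it is a region. By Lemma~\ref{lem:cover}(a) and (c), it is covered by the nonempty sets $E_f\cap E_{f'}$ with $f\subseteq T$, $f'\subseteq T'$, and $f,f'\neq e$. For each of these sets, $f$ and $f'$ share a vertex, which must be $i$ or $j$.

Let $s=T\setminus\{j\}$. If the shared vertex is $i$, then $j\notin f$, so $f\subseteq s$ and $E_f\subseteq A_s^1$ by \eqref{eq:cut}. If it is $j$, then $i\notin f'$, so $f'\cap s=\emptyset$ and $E_{f'}\subseteq A_s^0$. Hence $B$ is covered by $\{A_s^0,A_s^1\}$. But $B$ contains $Y_i\subseteq A_s^1$ and $Y_j\subseteq A_s^0$. So $B$ joins $A_s^0$ and $A_s^1$, a contradiction.

\emph{Step IV: Counting.} Choose $(T,e)$ uniformly at random and condition on $e$. If some $(T_0,e)$ is marked, then by Step III, $(T,e)$ can be marked only if $T$ contains one of the $n-2$ elements of $T_0\setminus e$. Each of them lies in $T$ with probability $(n-2)/(m-2)$. Hence
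\[
\Pr[(T,e)\text{ is marked}]\leq\frac{(n-2)^2}{n^4-2}<\binom n2^{-1}.
\]
If every $T$ had a marked pair, this probability would be at least $\binom n2^{-1}$. So some $T$ has none.
\end{proof}

\begin{proposition}\label{prop:trianglefree}
If $\BB$ is renamable and not 2-joining, then every oriented graph without a directed triangle has a frame.
\end{proposition}
\begin{proof}
Isolated vertices can be added and later deleted, so assume that the graph has $n\geq3$ vertices. Identify them with the set $T$ of Lemma~\ref{lem:clique}. Use the regions $Y_i$ for the vertices and $E_{\{i,j\}}$ for the arcs $i\to j$.

For distinct $i,j,k\in T$, the region $E_{\{i,j\}}$ misses $Y_k$, since otherwise it would join $Y_i$ and $Y_k$ within $\E(T,\{i,k\})$. This gives condition (1) of a frame. As $n\geq3$, it also shows that the $Y_i$ are pairwise disjoint.

Let $B$ be covered by the regions of the arcs. By Lemma~\ref{lem:clique}(b), any two vertices in $I(B)$ are connected by an arc. So $I(B)$ induces a tournament without a directed triangle, and such a tournament is a linear order.
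\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
By Theorem~\ref{thm:holes}, it suffices to find the lengths of holes. Proposition~\ref{prop:joining} settles types I and II. Proposition~\ref{prop:trianglefree}, applied to the directed cycles of length at least 4, settles types III and IV. Corollary~\ref{cor:boolean} and Example~\ref{ex:two} show that all types occur.
\end{proof}

\begin{corollary}\label{cor:loopfree}
For a renamable base logic, the following are equivalent: every AGM operator is preorder-representable; the logic is 3-joining; the logic has no critical loop of length 3 or 4.
\end{corollary}
\begin{proof}
A logic of type I has no hole, hence no critical loop, and its spectrum is empty. A logic of any other type has a hole of length 3 or 4 and a nonempty spectrum. Now apply Lemma~\ref{lem:preorder}.
\end{proof}

Critical loops of length 3 are holes, so type III shows that length 4 cannot be omitted.

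\section{Two-Way Representation Theorem for Renamable Logics}\label{sec:twoway}

We now determine how far Theorem~\ref{thm:frs} can be strengthened by forbidding finite patterns of strict preference.

\begin{definition}[unavoidable]
An oriented graph $(V,\to)$ is \emph{unavoidable} in $\BB$ if there are an AGM operator, a consistent base $\K$, and distinct interpretations $\omega_v$ for $v\in V$, such that every compatible admissible assignment has $\omega_u\prec_\K\omega_v$ whenever $u\to v$.
\end{definition}

A class of operators \emph{corresponds to} a class of assignments if each member of either class is compatible with a member of the other.

\begin{theorem}\label{thm:twoway}
Let $\BB$ be a renamable base logic.
\begin{itemize}
\item[(a)] In type I, the AGM operators correspond to the admissible preorder assignments.
\item[(b)] In type III, the AGM operators correspond to the admissible assignments without strict cycles of length 3. An oriented graph is unavoidable if and only if it has no directed triangle.
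\item[(c)] In types II and IV, every oriented graph is unavoidable.
\item[(d)] In type II, the AGM operators satisfying \Acyc{3} correspond to the admissible preorder assignments. In types III and IV, no postulate of finite width singles out the preorder-representable operators among the AGM operators.
\end{itemize}
\end{theorem}

The proof needs one more construction.

\begin{lemma}[tournaments]\label{lem:tournament}
If $\BB$ is renamable and has a hole of length 3, then every finite tournament has a frame.
\end{lemma}
\begin{proof}
Write $Z_0,Z_1,Z_2$ for the vertex regions of the hole. For $a\neq b$, let $F_{ab}$ be its edge region containing $Z_a\cup Z_b$, and put $F_{aa}=Z_a$. Let $V$ be the vertex set of the tournament. Apply Lemma~\ref{lem:copies} to $\{Z_0,Z_1,Z_2\}$, with one automorphism for each map $s:V\to\Z_3$. Define the regions
\[
X_v=\bigcap_s\pi_sZ_{s(v)},\qquad E_{uv}=\bigcap_s\pi_sF_{s(u)s(v)}.
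\]
Then $X_u\cup X_v\subseteq E_{uv}$. A map $s$ with $s(u)\neq s(v)$ shows that $X_u$ and $X_v$ are disjoint for $u\neq v$.

Suppose a region $B$ covered by the $E_{uv}$ meets three of the $X_v$. Choose $s$ injective on these three vertices. Then $B$ meets all $\pi_sZ_a$, and it is covered by the $\pi_sF_{ab}$ with $a\neq b$. This is impossible, since $\pi_s$ maps the hole to a hole. So $|I(B)|\leq2$ for every covered $B$, and both conditions of a frame follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twoway}]
Every admissible assignment is compatible with an AGM operator by Theorem~\ref{thm:frs}. With Theorem~\ref{thm:four}, part (a) now follows from Lemma~\ref{lem:preorder}, and part (d) from Theorem~\ref{thm:width}. The correspondence in (b) follows from Theorem~\ref{thm:girth}. It also shows that in type III no graph with a directed triangle is unavoidable.

For the remaining claims, we first obtain a frame. In (b), use Proposition~\ref{prop:trianglefree}. In (c), extend the graph to a tournament and use Lemma~\ref{lem:tournament}. It remains to supply a consistent $\K$. Since $\BB$ has a hole, it has disjoint regions $P$ and $N$. Choose an automorphism $\pi$ such that $\pi N$ meets every $X_v$ of the frame, and intersect all regions of the frame with $\pi N$. The result is again a frame: a region covered by the new arc regions is covered by the old ones, and the sets $I(B)$ can only shrink. Now apply Lemma~\ref{lem:realize} with $\Mod\K=\pi P$, and pick one interpretation from each vertex region.
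\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section, bases are finite sets of sentences and $\Cup$ is union.

\subsection{Constraint Logics}

Fix a finite domain $D$ with $|D|\geq2$ and a set of relations on $D$. The associated \emph{constraint logic} has infinitely many variables, and its interpretations assign values in $D$ to them. Its sentences are $Q(x_1,\dots,x_l)$ for the given relations $Q$, together with $x=y$ and $x=a$ for $a\in D$. It is renamable by Example~\ref{ex:renamable}.

A \emph{polymorphism} is an operation $f:D^r\to D$ that satisfies $f(a,\dots,a)=a$ for all $a$ and, applied coordinatewise, preserves the given relations. Every region is closed under polymorphisms.

\begin{proposition}\label{prop:csp}
A constraint logic is $r$-joining if and only if all its $r$-ary polymorphisms are projections. It has a hole of length 3 if and only if some ternary polymorphism depends on all three arguments. In particular, its type can be computed from a finite list of its relations.
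\end{proposition}
\begin{proof}
Here a region covered by a finite family lies in the union of that family. Otherwise, take a model outside the union and fix its values on all variables involved; this gives a subregion missing the whole family.

Take variables $y_t$ for $t=(t_0,\dots,t_{r-1})\in D^r$, and let $X_i$ be the region where $y_t=t_i$ for all $t$. Let $f$ be an $r$-ary polymorphism. A region meeting every $X_i$ contains an interpretation $\omega_f$ with $\omega_f(y_t)=f(t)$ for all $t$. If $f$ is not a projection, then $\omega_f$ lies in no $X_i$, so the $X_i$ are not joinable. For $r=3$, let $E_i$ require $y_t=y_{t'}$ whenever $t$ and $t'$ agree at positions $i$ and $i+1$. Then $X_i\cup X_{i+1}\subseteq E_i$. If $f$ depends on all arguments, then $\omega_f$ lies in no $E_i$, so we have a hole.

For the converses, we use the standard description of polymorphisms by constraints \cite{Geiger}. The statement that $t\mapsto y_t$ is a polymorphism is a conjunction of sentences in the $y_t$. Finitely many of them suffice, since there are finitely many $r$-ary operations. Given a finite set $W$ of variables and interpretations $\omega_0,\dots,\omega_{r-1}$, take the $y_t$ outside $W$ and add $w=y_{(\omega_0(w),\dots,\omega_{r-1}(w))}$ for each $w\in W$. This defines a region $H$. Its members, restricted to $W$, are exactly the restrictions of the interpretations $f(\omega_0,\dots,\omega_{r-1})$ for polymorphisms $f$.

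Now let $X_0,\dots,X_{r-1}$ be arbitrary regions defined over $W$, and choose $\omega_i\in X_i$. Then $H$ meets every $X_i$. If all $r$-ary polymorphisms are projections, then $H\subseteq\bigcup_iX_i$, so the $X_i$ are joinable. Finally, let $r=3$, let $E_i\supseteq X_i\cup X_{i+1}$ also be defined over $W$, and suppose that every ternary polymorphism ignores an argument. If $f$ ignores argument $i+2$, we may replace $\omega_{i+2}$ by $\omega_i$, and so $f(\omega_0,\omega_1,\omega_2)\in E_i$. Thus $H\subseteq\bigcup_iE_i$, and the system is not a hole.
\end{proof}

\begin{corollary}\label{cor:boolean}
A constraint logic over $\{0,1\}$ has type IV if $\wedge$ or $\vee$ is a polymorphism. Otherwise, it has type II if ternary majority or $x+y+z \bmod 2$ is a polymorphism. In all remaining cases it has type I.
\end{corollary}
\begin{proof}
The only idempotent binary Boolean operations besides the projections are $\wedge$ and $\vee$. They generate $x\wedge y\wedge z$ and $x\vee y\vee z$, which depend on three arguments. By Post's classification \cite{Post}, every idempotent Boolean operation that is not a projection generates one of the four operations in the statement. Apply Proposition~\ref{prop:csp}.
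\end{proof}

Thus, over infinitely many atoms, Horn logic has type IV, 2-CNF and affine logic have type II, and $k$-CNF has type I for $k\geq3$. For finitely many Boolean relations, Schaefer's theorem \cite{Schaefer} says that consistency is decidable in polynomial time if one of the four operations is a polymorphism, and is NP-complete otherwise. Unless $\mathrm P=\mathrm{NP}$, total preorders therefore represent all AGM operators of such a logic exactly when its consistency problem is NP-complete.

\subsection{Two Separate Vocabularies}

\begin{example}\label{ex:two}
Take two disjoint infinite sets of atoms. A sentence is a propositional formula whose atoms all come from the same set. This logic is renamable, and we show that it has type III. Interpretations are pairs $(a,b)$, and regions are products. As above, being covered by a finite family means lying in its union.

Let $p$ and $q$ be atoms from different sets. A region meeting $\Mod{\{p,q\}}$ and $\Mod{\{\neg p,\neg q\}}$ contains a model of $\{p,\neg q\}$. So the logic is not 2-joining.

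Let $X_i\cup X_{i+1}\subseteq E_i$ for $i\in\Z_3$, all defined over a finite set $W$ of atoms, and pick $(a_i,b_i)\in X_i$. Let $B$ be the region of interpretations that agree on $W$ with one of the nine pairs $(a_i,b_j)$. It meets all $X_i$. For any $i,j$, some $E_k$ contains $X_i\cup X_j$, and being a product it contains $(a_i,b_j)$. So $B$ is covered by the $E_k$, and there is no hole of length 3.
\end{example}

\subsection{Description Logics}

\begin{proposition}
Consider a first-order fragment with constants and predicates of positive arity, infinitely many of each kind used, that is closed under renaming. Suppose it can express $A(a)$ and ``$A$ is empty'' for unary predicates $A$. Suppose also that whenever $M$ and $M'$ satisfy a sentence, so does their disjoint union, with the constants interpreted as in $M$. Then the logic is renamable and has type IV.
\end{proposition}
\begin{proof}
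Disjoint unions give each consistent base arbitrarily large models, and compactness gives an infinite one. So Example~\ref{ex:renamable} applies.

Let $r\in\{2,3\}$. For $i\in\Z_r$, let $X_i$ state that $A_i(a)$ holds and that all $A_j$ with $j\neq i$ are empty. If a region $B$ meets every $X_i$, then a disjoint union gives a model of $B$ in which all $A_j$ are nonempty. Adding assertions $A_j(b_j)$ with fresh constants $b_j$ therefore defines a subregion $B'$ of $B$ in which no $A_j$ is empty.

For $r=2$, the region $B'$ misses $X_0$ and $X_1$, so these are not joinable. For $r=3$, let $E_i$ state that $A_{i+2}$ is empty. Then $X_i\cup X_{i+1}\subseteq E_i$, and $B'$ misses every $E_i$. This gives a hole of length 3.
\end{proof}

The hypotheses hold for finite knowledge bases, with both terminological and assertional axioms, in $\mathcal{EL}_\bot$, DL-Lite$_{\mathrm{core}}$, $\mathcal{ALC}$, and $\mathcal{SHIQ}$. Here signatures are infinite and unique names are not assumed. In each of these logics, every oriented graph is unavoidable, and (Acyc) cannot be replaced by a postulate of finite width.

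\section{Related Work}\label{sec:related}

\paragraph{Falakh, Rudolph, and Sauerwald \cite{FRS}.}
The framework, Theorem~\ref{thm:frs}, and critical loops are theirs, as are the encoding in Theorem~\ref{thm:girth} and the well-ordering idea in Lemma~\ref{lem:realize}. Their loop theorem is the case $k=2$ of Theorem~\ref{thm:width}. They show that disjunction, and expressibility of all triples of interpretations, each exclude critical loops. Both conditions imply 3-joining, which by Corollary~\ref{cor:loopfree} is necessary as well as sufficient in renamable logics.

\paragraph{Delgrande, Peppas, and Woltran \cite{DP,DPW}.}
These works obtain total preorders from (Acyc), first in Horn logic and then in general logics with finitely many interpretations. Theorem~\ref{thm:width} determines how much of this schema a given logic needs.

\paragraph{Tur\'an and Yaggie \cite{TY,YT}, and Ben-Naim \cite{BenNaim}.}
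Tur\'an and Yaggie study characterizability by postulates using finite model theory. They show that, for Horn logic over finite signatures, (Acyc) cannot be replaced by finitely many postulates \cite{YT}. This is the closest predecessor of our lower bound. Postulates in the sense of \cite{TY} have finite width. Ben-Naim, following Schlechta, proves that distance-based revision lacks finite characterizations. The device in Proposition~\ref{prop:fromhole}, breaking a long cycle at a place that a postulate does not inspect, comes from that line of work. Our addition is an exact criterion for each base logic and each width.

\paragraph{Revealed preference.}
Condition (S3) is Arrow's choice axiom \cite{Arrow}, and Lemma~\ref{lem:retract} is the weak axiom of revealed preference. It is classical that this axiom yields transitivity when all pairs and triples are available as choice sets \cite{Sen}. Proposition~\ref{prop:joining} is in that tradition. Caradonna \cite{Caradonna} characterizes the choice domains on which the weak axiom implies rationalizability, and Cherchye, Demuynck, and De Rock \cite{CDR} treat linear budgets. Unlike arbitrary choice correspondences, revision operators must return expressible sets. The term ``cycle number'' is taken from demand theory, where arbitrarily large cycle numbers occur with three or more goods \cite{Shafer,PW}. We know of no earlier counterpart of Theorem~\ref{thm:four} or Lemma~\ref{lem:clique}.

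\section{Summary and Conclusion}

In every base logic, the holes determine the cycle numbers of AGM operators, the width of the postulates needed for total preorders, and the length of the shortest strict cycles that assignments must admit. In renamable logics there are only four possibilities:
\begin{center}
\begin{tabular}{llll}
\toprule
type&extra postulates for preorders&unavoidable patterns&example\\
\midrule
I&none&only acyclic ones&3-CNF\\
II&\Acyc{3}&all&2-CNF, affine\\
III&unbounded width&those without directed triangles&two vocabularies\\
IV&unbounded width&all&Horn, $\mathcal{ALC}$\\
\bottomrule
\end{tabular}
\end{center}

Example~\ref{ex:any} shows that the classification needs an assumption such as renamability. It is not claimed for a fixed finite signature, or for infinite bases that can exhaust the signature, although Theorems~\ref{thm:holes}, \ref{thm:width}, and~\ref{thm:girth} apply there too. For finite signatures, it would be interesting to know how fast the longest hole grows with the number of symbols.

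\end{document}
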